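# When Does Masking Recover the Feature? The Exact Transition of Linear Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

How strong must a latent feature be for a masked autoencoder to learn it? In a spiked model with heterogeneous noise, Medina Moreira, Bardone and Zdeborová proved that linear dynamic masking recovers the feature once the number of samples per dimension exceeds a large constant. We locate the transition exactly, for every sample ratio and masking ratio, with bounded or unbounded noise variances. Below an explicit critical signal strength, all near-minimizers are asymptotically orthogonal to the feature. Above it, their alignment is given by a one-dimensional maximization. This proves the replica formula for the alignment and determines where it applies. The transition need not be the continuous one that replicas predict. At weak signal $\beta$, the sample threshold is asymptotically at most $27/(16\beta^2)$ for every variance law, and this constant is optimal. For unbounded variances and small masking ratios, the alignment jumps at the transition. At every masking ratio above one half, there are variance laws for which additional samples destroy recovery.

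## 1 Introduction

How much data does a masked autoencoder need to find a feature that principal component analysis misses? Masked autoencoders are trained to predict hidden coordinates from visible ones [2]. Medina Moreira, Bardone and Zdeborová [1] study a solvable version, with one latent direction, coordinate-dependent noise, and $n=\alpha d$ samples in dimension $d$. Their main theorem states that global minimizers of the mask-averaged linear objective correlate with the latent direction for all sufficiently large $\alpha$. This includes noise laws for which PCA fails at every $\alpha$.

That theorem gives a sufficient condition. In the worked example of [1], it certifies a squared alignment of $1/3072$ for $\alpha\ge30000$. The threshold and the learning curve are predicted there by the non-rigorous replica method. The prediction assumes delocalized weights and a continuous onset, and it leaves open the transition for unbounded noise at small masking ratios.

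We solve the same minimization problem exactly, without restricting the weights. The main difficulty is that weights concentrated on a few noisy coordinates compete with delocalized weights at leading order. We show that every weight vector splits asymptotically into one diffuse part and several parts with one large coordinate each. The whole never scores more than a weighted average of the parts.

Our **main contributions** are as follows.

- We find the critical signal strength and the limiting loss. We prove failure below the transition and give the limiting alignment above it. The second-moment assumption of [1] on the variances is weakened to any moment of order greater than one (Sec. 3).
- We compute the weak-signal threshold. It is at most $27/(16\beta^2)$ and can be smaller than the continuous-onset prediction $\mathbb E[\gamma^2]/\beta^2$ by an arbitrary factor (Sec. 4).
- We prove that the transition is discontinuous in the regime left open in [1], and that recovery need not be monotone in the sample size (Sec. 4).

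### Further related work

Appendix A compares our statements with those of [1] in detail.

**Spiked models.** The PCA transition and its eigenvector overlaps are classical [3, 4]. Heterogeneous noise can be handled by diagonal imputation [5] or by covariance-aware spectral estimators [6]. These results do not describe minimizers of the quartic masked objective.

**Non-convex risk minimization.** We match a bound from Gordon's inequality [7, 8] with an explicit construction, a strategy used in [9, 10]. A Kac–Rice approach is developed in [11]. The general theorems of [10, 11] concern losses that see each sample through its projection on the weights. The masked loss reduces to such a form only for delocalized weights. Our construction uses Gaussian conditioning [12] in a weighted version of Wishart bidiagonalization [13].

**Localized solutions.** Fits of off-diagonal covariances in which one loading becomes too large are known in factor analysis as Heywood cases [14]. The localized competitors below are an analogue of them.

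## 2 The model and the masked objective

**Data.** As in [1], the samples $x_1,\dots,x_n\in\mathbb R^d$ have entries
$$
x_{\mu i}=\sqrt{\beta/d}\;\lambda_\mu u_i^\star+\sqrt{\gamma_i}\,z_{\mu i}.
$$

**Assumption 2.1.** The variables $\lambda_\mu,u^\star_i,z_{\mu i}\sim\mathcal N(0,1)$ and $\gamma_i\sim P_\gamma$ are independent. The law $P_\gamma$ has mean one, is supported in $[a,\infty)$ for some $a>0$, and satisfies $\mathbb E\gamma^{1+\nu}<\infty$ for some $\nu>0$. The signal strength $\beta>0$ and masking ratio $\rho\in(0,1)$ are fixed, and $n/d\to\alpha\in(0,\infty)$.

Write $\Gamma=\operatorname{diag}(\gamma_i)$, $p=1-\rho$ and $\kappa_j=\mathbb E\gamma^j\le\infty$. Let $\delta=1/\operatorname{ess\,sup}\gamma$, so that $\delta=0$ for unbounded noise.

**Dynamic masking.** A mask $\chi$ has independent Bernoulli($\rho$) entries, with ones marking hidden coordinates. In terms of the rescaled weights $v=w/\sqrt d$, the ridgeless linear objective of [1] is
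$$
L(v)=\frac1n\sum_{\mu}\mathbb E_\chi\big\|\chi\odot\big[x_\mu-v\,v^\top((\mathbf 1-\chi)\odot x_\mu)\big]\big\|^2 .
$$
Let $\widehat\Sigma=n^{-1}\sum_\mu x_\mu x_\mu^\top$, let $D$ be its diagonal part, and set $O=\widehat\Sigma-D$ and $A=D+pO\succeq\rho D$. Let $v_{-i}$ be $v$ with entry $i$ set to zero. Averaging the error of each hidden coordinate over the other mask entries gives
$$
L(v)-L(0)=\rho p\,\big[\widehat H(v)-2v^\top Ov\big],\qquad \widehat H(v)=\sum_i v_i^2\,v_{-i}^\top Av_{-i}.
$$
Following [1], we optimize the scale:
$$
\min_{t\ge0}L(tv)=L(0)-\rho p\,\widehat S(v),\qquad \widehat S(v)=\frac{(v^\top Ov)_+^2}{\widehat H(v)}. \tag{1}
$$
The *score* $\widehat S$ is zero on vectors with at most one nonzero entry.

**Observables.** We study the alignment $\theta$ and the effective noise $\bar\gamma$, which together determine the linear-probe accuracy in [1]:
$$
\theta(v)=\frac{|v^\top u^\star|}{\|v\|\,\|u^\star\|},\qquad \bar\gamma(v)=\frac{v^\top\Gamma v}{\|v\|^2}.
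$$
A *near-minimizer* is a random $\hat v$ with $L(\hat v)\le\inf L+o_{\mathbb P}(1)$. This includes global minimizers whenever they exist.

## 3 The exact recovery transition

For $\tau>-\delta$, let $I_{j\ell}(\tau)=\mathbb E[\gamma^j/(1+\tau\gamma)^\ell]$. For $j\in\{0,1\}$, abbreviate
$$
I_j=I_{j1},\qquad q_j=I_{j2}/I_j^2,\qquad c_j=I_{j+1,2}/I_j^2 .
$$

**The informative score.** Define the following functions of $\tau$:
$$
e=\frac{I_1}{\alpha\beta I_0},\qquad z=\beta I_0+\frac{I_1}{\alpha},\qquad s=e+\tau z,\qquad \Phi=\frac{4sz}{(1+ps)^2}. \tag{2}
$$
Let $\mathcal T_\beta=\{\tau>-\delta:\ I_{22}<\alpha\beta^2I_0^2,\ s>0\}$ and $S_1(\beta)=\sup_{\mathcal T_\beta}\Phi$, with $S_1=0$ if $\mathcal T_\beta$ is empty. The associated squared alignment and effective noise are
$$
\Theta(\tau)=I_0^2\left[I_{02}+\frac{I_{12}(I_{12}+\beta I_0^2)}{\alpha\beta^2I_0^2-I_{22}}\right]^{-1},\qquad \Xi(\tau)=\frac{z(1-ps)}{s(1+ps)}. \tag{3}
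$$

**The score of fitting noise.** For $\varphi\in[0,\pi]$ and $t\in\mathbb R$, put $\omega=1+2\sqrt{\alpha c_1}\cos\varphi$ and
$$
U(\tau,\varphi,t)=\frac{(\omega+2t\sin\varphi)_+^2}{\alpha q_1\big[\alpha c_1+t^2+p(\omega+2t\sin\varphi)\big]+\delta t^2(\alpha c_1+p\omega)}. \tag{4}
$$
Let $S_0=\sup_{\tau,\varphi,t}U$. Here $t$ measures the weight placed on the noisiest coordinate. The number $S_0$ does not depend on $\beta$, and Proposition 4.1 simplifies it. The critical signal strength is
$$
\beta_c=\beta_c(\alpha,\rho,P_\gamma)=\inf\{\beta>0:\ S_1(\beta)>S_0\}.
$$

**Theorem 3.1 (Exact transition and alignment).** *Under Assumption 2.1, $0<\beta_c<\infty$, and $\beta>\beta_c$ if and only if $S_1(\beta)>S_0$. All limits below are in probability.*

1. *For every $\beta$, $\;L(0)-\inf L\to\rho p\max\{S_0,S_1(\beta)\}$.*
2. *If $\beta<\beta_c$, every near-minimizer satisfies $\theta(\hat v)\to0$.*
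3. *If $\beta>\beta_c$, global minimizers exist with probability tending to one. The set $\mathcal M$ of maximizers of $\Phi$ on $\mathcal T_\beta$ is nonempty, $\inf_{\mathcal M}\Theta>0$, and every near-minimizer satisfies*
$$
\inf_{\tau\in\mathcal M}\Big(|\theta(\hat v)^2-\Theta(\tau)|+|\bar\gamma(\hat v)-\Xi(\tau)|\Big)\to0 .
$$

*For fixed $(\alpha,\beta,P_\gamma)$, the set $\mathcal M$ has more than one point for at most countably many $\rho$.*

**Separation from PCA.** It is proved in [1, App. E.1] that PCA has vanishing alignment at every $\alpha$ in two cases. The first is any unbounded mean-one law. The second is a bounded law, with upper endpoint $\gamma_+$, such that $\beta\,\mathbb E(\gamma_+-\gamma)^{-1}<1$ and $\mathbb E[\gamma^2(\gamma_+-\gamma)^{-2}]=\infty$. In both cases, Theorem 3.1 shows that masking separates from PCA for $\beta>\beta_c$ and does not for $\beta<\beta_c$.

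**How the proof works.** Gordon's inequality confines four statistics of the diffuse part of any vector to a deterministic convex cone. The splitting inequality, Proposition C.2, then accounts for the large coordinates. Maximizing over the cone produces $\Phi$ (App. B), and explicit vectors approach both $S_0$ and $S_1$ (App. C.3).

## 4 Noise heterogeneity and sample complexity

The next proposition is proved in App. B.2, and the corollaries in App. D. Define
$$
\psi(x)=\frac{(2x+1)^2}{x^2+p(2x+1)},\qquad 
x_*=\begin{cases}p/(2\rho-1),&\rho>1/2,\\ \infty,&\rho\le1/2,\end{cases}\qquad \bar\rho=\max\{\rho,\tfrac12\}.
$$

**Proposition 4.1 (The noise score).** *One always has $\alpha S_0\le\sup_{x\ge\sqrt\alpha}\psi(x)\le1/(\bar\rho(1-\bar\rho))$. Moreover:*

- *(a) If $\alpha\kappa_2\ge x_*^2$, then $\alpha S_0=\sup_{\tau>0}\psi(\sqrt{\alpha c_1})/q_1$.*
- *(b) If $\alpha\kappa_2\le x_*^2$ and the noise is unbounded, then $\alpha S_0=1/(\bar\rho(1-\bar\rho))$.*
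- *(c) If $\gamma\equiv1$, then $\alpha S_0=\psi(\sqrt\alpha)$.*

**Explicit thresholds.** For homogeneous noise, masking matches PCA exactly, as predicted in [1]. For general noise there is a sufficient condition that involves no property of $P_\gamma$.

**Corollary 4.2.**

- *(a) If $\gamma\equiv1$, then for every $\rho$ we have $\beta_c=\alpha^{-1/2}$ and $\Theta=(\alpha\beta^2-1)/(\alpha\beta^2+\beta)$.*
- *(b) For every $P_\gamma$, we have $\beta>\beta_c$ whenever $\alpha>(1+p\beta)/(\beta^2\bar\rho(1-\bar\rho))$. Beyond a value of $\alpha$ depending only on $\beta$ and $\rho$, we also have $\inf_{\mathcal M}\Theta\ge a/(16(1+p\beta))$.*

Part (b) contains the recovery guarantee of [1, Theorem 3.1]. At $\beta=1$ and $\rho=1/2$, it gives recovery for every $\alpha>6$.

**Weak signal.** The continuous-onset prediction of [1] for dynamic masking is $\alpha\beta_c^2\to\kappa_2$. For global minimizers, the limit is the following.

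**Corollary 4.3.** *For every $\rho$ and $P_\gamma$,*
$$
\lim_{\alpha\to\infty}\alpha\beta_c^2=\kappa_*:=\inf_{\tau>0}\frac{I_{21}(\tau)}{I_0(\tau)^2}\le\min\Big\{\kappa_2,\frac{27}{16}\Big\}.
$$
*If $\kappa_3>2\kappa_2$, then $\kappa_*<\kappa_2$. The supremum of $\kappa_*$ over all admissible laws is $27/16$.*

**Small masking ratios.** For unbounded noise, the replica calculation does not apply when $\rho<(\beta+\kappa_2)/(\beta+2\kappa_2)$, and [1, App. D.3.2] leaves this regime open. The condition is equivalent to $\kappa_2/\beta<x_*$.

**Corollary 4.4.** *Suppose the noise is unbounded.*

- *(a) If $\rho\le1/2$ or $\min\{\sqrt{\alpha\kappa_2},\,\kappa_2/\beta_c\}<x_*$, the alignment jumps: $\liminf_{\beta\downarrow\beta_c}\inf_{\mathcal M}\Theta>0$.*
- *(b) If $\rho\le1/2$, then $\beta_c$ is strictly decreasing in $\alpha$. Each signal strength therefore has a single sharp sample threshold.*

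**More data can destroy recovery.** The restriction on $\rho$ in part (b) cannot be relaxed. This is why Theorem 3.1 is stated in terms of signal strength.

**Corollary 4.5.** *For every $\rho>1/2$, there are an unbounded law with all moments finite and sample ratios $\alpha_1<\alpha_2$ such that $\beta_c(\alpha_1)<\beta_c(\alpha_2)$.*

## 5 Discussion

Recovery by linear dynamic masking is decided by comparing the best informative score with the best score obtainable from noise. A local stability calculation can miss this comparison, because the two optimizers may be far apart. This accounts for both the discontinuous transitions and the smaller weak-signal threshold.

Our results concern global minimizers with linear activation and exact mask averaging. They do not describe gradient descent or the alignment exactly at $\beta_c$. The corresponding problem for a fixed number of masks per sample remains open.

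## Appendix A. Comparison with the closest prior work

**What comes from [1].** The model, the reduction (1), the moments $I_{j\ell}$ and the PCA obstructions are due to [1]. The expression $\Theta$ is equivalent to the replica formula of [1, App. D.3.3].

**The replica equations.** For the state $\mathsf x_\tau=(Q,C,m,r)$ of App. B.3, the variables called $r_Q$, $z_M$ and $D$ in [1] are $Q/C$, $m/C$ and $1/(1+e)$. The remaining replica equation becomes $zQ=s(C+p\Lambda)$. This is the equality case of (B.5), and it holds on $\mathcal M$ when $\beta>\beta_c$. Theorem 3.1 therefore proves these equations above the true transition and shows that $\Phi$ selects among their solutions.

**What the replica calculation omits.** Localized weights, represented by $t$ in (4), are excluded there by assumption. The possibility of an earlier discontinuous transition is noted in [1] but not analyzed.

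## Appendix B. The limiting variational problem

### B.1 States and their scores

Put $J_j=1/I_j$. Then $J_j'=c_j$ and $J_j=q_j+\tau c_j$, and Cauchy–Schwarz gives
$$
J_j(\tau')\le q_j(\tau)+\tau'c_j(\tau)\qquad(\tau,\tau'>-\delta). \tag{B.1}
$$
Thus $J_j$ is increasing and concave, $c_j$ is nonincreasing, and $q_j$ is nondecreasing for $\tau>0$. Cauchy–Schwarz also gives $q_j\ge1$, $c_1\ge1$ and $c_0/q_0\le c_1/q_1$. As $\tau\downarrow0$, we have $J_j,q_j,c_0\to1$ and $c_1\to\kappa_2$.

A *state* is a point $\mathsf x=(Q,C,m,r)\in[0,\infty)^4$ such that
$$
mJ_0(\tau)+\alpha rJ_1(\tau)\le Q+\tau C\qquad\text{for all }\tau>-\delta. \tag{B.2}
$$
The states form a closed convex cone $\mathcal K$, which does not depend on $\beta$. Letting $\tau$ tend to $0$, $\infty$ and $-\delta$ gives
$$
m+\alpha r\le Q,\qquad am+\alpha r\le C,\qquad \delta C\le Q. \tag{B.3}
$$
The following are states, the first two by (B.1):
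$$
\mathsf f_\tau=(q_0,c_0,1,0),\quad \mathsf g_\tau=(\alpha q_1,\alpha c_1,0,1),\quad \mathsf d=(\delta,1,0,0),\quad \mathsf n=(1,0,0,0).
$$
Define
$$
\Lambda(\mathsf x)=\beta m+r+2\sqrt{r(C+\beta m)},\qquad S(\mathsf x)=\frac{\Lambda^2}{Q(C+p\Lambda)},
$$
with $S=0$ if $\Lambda=0$. The score $S$ is scale invariant and continuous on $\mathcal K\cap\{Q=1\}$. We often use that $x\mapsto x^2/(C+px)$ is increasing for $x>0$.

**Lemma B.1 (Representation).** *Every state with $r>0$ equals $m\mathsf f_\tau+r\mathsf g_\tau+w\mathsf d+w'\mathsf n$ for some $\tau\in[-\delta,\infty]$ and $w,w'\ge0$. At the endpoints, $m\mathsf f_\tau$ and $r\mathsf g_\tau$ denote finite limits.*

*Proof.* Let $F=mJ_0+\alpha rJ_1$. Its derivative is continuous and nonincreasing, and (B.2) gives $F'(\infty)\le C$.

If $F'(\tau)=C$ at an interior point, take this $\tau$ and $w=0$. Then (B.2) gives $Q\ge F(\tau)-\tau F'(\tau)=mq_0+\alpha rq_1$.

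If $C=F'(\infty)$, then $Q\ge F(\tau)-\tau F'(\tau)$ for every $\tau>0$, and we let $\tau\to\infty$.

Otherwise $w=C-F'(-\delta+)\ge0$. Letting $\tau\downarrow-\delta$ in (B.2) gives $Q\ge mq_0+\alpha rq_1+\delta w$. ∎

### B.2 Uninformative states

*Proof of Proposition 4.1.* With $y=1/(2x+1)$, we have $1/\psi=(1-y)^2/4+py$. Hence $\psi$ increases strictly up to $x_*$ and has negative derivative afterwards. Also $\psi(x_*)=1/(\bar\rho(1-\bar\rho))$ and $\psi(\infty)=4$.

Put $x=\sqrt{\alpha c_1+t^2}\ge\sqrt\alpha$. The maximum over $\varphi$ of $\omega+2|t|\sin\varphi$ is $1+2x$. Therefore
$$
\sup_\varphi\alpha U\le\psi(x)/q_1, \tag{B.4}
$$
with equality if $t\ge0$ and $\delta t=0$. This proves the general bound.

For (b), choose $t$ to make $x$ reach or approach $x_*$, and let $\tau\downarrow0$.

For (a), suppose first that $x^2\ge\alpha\kappa_2$. Then $\psi(x)/q_1\le\psi(\sqrt{\alpha\kappa_2})$, which is the limit at $t=0$ as $\tau\downarrow0$. Otherwise some $\tau'\in(0,\tau]$ has $\alpha c_1(\tau')=x^2$, and $q_1(\tau')\le q_1(\tau)$. In both cases $t=0$ suffices.

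For (c), the choice $t=0$ gives the lower bound. Put $k=\alpha^{-1/2}$, $b=k\sin\varphi$, $y=1+k^2+2k\cos\varphi$ and $y_\pm=(1\pm k)^2$. We may assume $t\ge0$. After rescaling $t$, we have $U=R_+^2/H$ with
$$
R=y-1+2tb,\qquad H=1+t^2+pR+t^2(1+p(y-1)).
$$
We must show $R_+^2(1+p\ell_0)\le\ell_0^2H$, where $\ell_0=y_+-1$. This inequality is affine in $p$, so it suffices to check $p=0$ and $p=1$. At $p=0$, it follows from $R\le\ell_0\sqrt{1+t^2}$.

At $p=1$, we have $H\ge y+t^2(1+y)$ and $4b^2=(y_+-y)(y-y_-)$. Cauchy–Schwarz gives
$$
R_+^2\le H\left[\frac{(y-1)_+^2}{y}+\frac{(y_+-y)(y-y_-)}{1+y}\right].
$$
The bracket increases for $y\le1$, because $(1+y_+)(1+y_-)=4+k^4\ge4$. For $1\le y\le y_+$, it is at most $\ell_0^2/y_+$ provided $y_+(1+y_-)\ge1+1/y$. This holds because $y_+(1+y_-)=2+2k-k^2+k^4\ge2$. ∎

**Lemma B.2.** *States with $m=0$ have $S\le S_0$. Along states with $Q=1$ and $C\to\infty$, we have $S\le(1-m)S_0+o(1)$.*

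*Proof.* For the first claim, we may assume $r=1$. Apply Lemma B.1, set $t=\sqrt w$, and take $(\cos\varphi,\sin\varphi)$ proportional to $(\sqrt{\alpha c_1},t)$. Then $\omega+2t\sin\varphi=\Lambda\ge\omega$. The denominator of (4) is at most $(\alpha q_1+\delta w)(C+p\Lambda)\le Q(C+p\Lambda)$. Hence $S\le U\le S_0$, with endpoint values of $\tau$ covered by continuity.

By (B.3), the second situation requires $\delta=0$. Then the equality case of (B.4) gives $S_0\ge4/\alpha$, while $S=4r+o(1)\le4(1-m)/\alpha+o(1)$. ∎

In particular, $\bar S=\sup_{\mathcal K}S$ is finite.

### B.3 Informative states

The functions (2) satisfy $(1+e)\beta=zJ_0$ and $1+1/e=\alpha zJ_1$. Call a nonzero state *$\tau$-balanced* if $r=e^2(C+\beta m)$ and (B.2) is an equality at $\tau$. For such a state,
$$
\Lambda=eC+(1+e)\beta m+(1+1/e)r=zQ+sC .
$$
Thus $(1+ps)\Lambda=zQ+s(C+p\Lambda)$. When $s>0$, the AM–GM inequality gives
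$$
S\ge\Phi(\tau),\quad\text{with equality iff } zQ=s(C+p\Lambda),\ \text{ that is, iff } C/Q=\Xi(\tau). \tag{B.5}
$$
Note that $\alpha e^2c_1=I_{22}/(\alpha\beta^2I_0^2)$. For $\tau\in\mathcal T_\beta$, the state
$$
\mathsf x_\tau=\mathsf f_\tau+\frac{e^2(c_0+\beta)}{1-\alpha e^2c_1}\,\mathsf g_\tau
$$
is $\tau$-balanced. Substitution and $I_{12}\ge aI_0^2$ show that it satisfies
$$
m/Q=\Theta(\tau),\qquad C/Q\le c_1/q_1=I_{22}/I_{12}\le\alpha\beta^2/a. \tag{B.6}
$$

**Lemma B.3.** *If a state $\mathsf x$ with $m>0$ maximizes $S$ on $\mathcal K$, then it is proportional to $\mathsf x_\tau$ for some $\tau\in\mathcal T_\beta$, and $S(\mathsf x)=\Phi(\tau)$.*

*Proof.* Normalize $Q=1$. We have $r>0$, since otherwise adding $h\mathsf g_1$ would raise $\Lambda$ by order $\sqrt h$ while changing $Q$ and $C$ by $O(h)$. For now, define
$$
e=\sqrt{\frac r{C+\beta m}},\quad s=\frac{\Lambda}{2C+p\Lambda},\quad z=s(C+p\Lambda),\quad \tau=\frac{s-e}{z}.
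$$
The differential of $\log S$ at $\mathsf x$, multiplied by $z$, is the linear form
$$
\ell(Q',C',m',r')=(1+e)\beta m'+(1+1/e)r'-z(Q'+\tau C').
$$
Maximality gives $\ell\le0$ on $\mathcal K$, and scale invariance gives $\ell(\mathsf x)=0$. Testing $\mathsf d$ shows $\tau\ge-\delta$. Testing $\mathsf f_{\tau'}$ and $\mathsf g_{\tau'}$ as $\tau'\downarrow\tau$ shows
$$
(1+e)\beta\le zJ_0(\tau),\qquad 1+1/e\le\alpha zJ_1(\tau),
$$
where values at $-\delta$ are limits. Hence
$$
0=\ell(\mathsf x)\le z(mJ_0+\alpha rJ_1-1-\tau C)\le0.
$$
Since $m,r>0$, all the inequalities in these two displays are equalities. So $e,z,s$ agree with (2), $\mathsf x$ is $\tau$-balanced, and $S(\mathsf x)=\Phi(\tau)$ by (B.5).

Because (B.2) is tight at $\tau$, differentiation gives $w:=C-mc_0-\alpha rc_1\ge0$, with $w=0$ if $\tau>-\delta$. Thus $\mathsf x=m\mathsf f_\tau+r\mathsf g_\tau+w\mathsf d$, and balance reads
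$$
r(1-\alpha e^2c_1)=e^2\big[m(c_0+\beta)+w\big]. \tag{B.7}
$$
In particular $\alpha e^2c_1<1$. It remains to exclude $\tau=-\delta$.

In that case every nonzero pair $m,w\ge0$, with $r$ given by (B.7), defines a $\tau$-balanced state. By (B.5) and maximality, all these states have the same ratio $C/Q$. For $w=0$ this ratio is at most $c_1/q_1$. For $m=0$ it exceeds $c_1/q_1$, because $q_1-\delta c_1=J_1(-\delta)>0$. This is a contradiction. ∎

**Proposition B.4.** *We have $\max\{S_0,\bar S\}=\max\{S_0,S_1\}$ and $0<\beta_c<\infty$. The conditions $\beta>\beta_c$, $S_1>S_0$ and $\bar S>S_0$ are equivalent. Moreover:*

- *(a) If $\beta<\beta_c$ and $\varepsilon>0$, then $\sup\{S(\mathsf x):m\ge\varepsilon Q\}<S_0$.*
- *(b) If $\beta>\beta_c$, the maximizers of $S$ with $Q=1$ form a nonempty compact set, which every maximizing sequence with $Q=1$ approaches. They are the normalized states $\mathsf x_\tau$ with $\tau\in\mathcal M$, and they have $m=\Theta(\tau)>0$ and $C=\Xi(\tau)$.*

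*Proof.* By (B.5), $S_1\le\bar S$. Suppose $\bar S>S_0$. By Lemma B.2, maximizing sequences with $Q=1$ are bounded and their limit points have $m>0$. Lemma B.3 and (B.5) then give $\bar S=S_1$ and the description in (b).

The score of each state is continuous and nondecreasing in $\beta$. So $\{\beta:\bar S>S_0\}$ is the open interval $(\beta_c,\infty)$. Since $I_{22}\ge a^2I_0^2$, we have $\beta_c\ge a/\sqrt\alpha$. The state $(1,1,1,0)=\lim_{\tau\downarrow0}\mathsf f_\tau$ has score $\beta^2/(1+p\beta)$, so $\beta_c<\infty$.

If (a) failed, Lemma B.2 and compactness would give a state with $m>0$ and $S\ge S_0$. Its score is strictly increasing in $\beta$, which contradicts $\beta<\beta_c$. ∎

## Appendix C. Proof of the exact transition

Let $\bar u=u^\star/\sqrt d$. Let $G$ have columns $\zeta_0=(\lambda_\mu)_\mu/\sqrt n$ and $\zeta_i=(z_{\mu i})_\mu/\sqrt n$ for $i\in[d]$. Set
$$
\iota(v)=(\sqrt\beta\,\bar u^\top v,\ \Gamma^{1/2}v),\qquad Yv=G\iota(v),
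$$
so that $\widehat\Sigma=Y^\top Y$.

Put $k=\lceil\log d\rceil$. The symbol $\eta$ denotes $(\log d)^c/\sqrt d$, where the constant $c$ may grow from line to line. By Gaussian tail bounds, with probability tending to one and for all indices,
$$
|\zeta_i^\top\zeta_j-\mathbf 1_{i=j}|\le\eta,\quad |\bar u_i|\le\eta,\quad \big|\|\bar u\|-1\big|\le\eta,\quad |\widehat\Sigma_{ij}-\gamma_i\mathbf 1_{i=j}|\le\eta\sqrt{\gamma_i\gamma_j}. \tag{C.1}
$$
Also $\gamma_{\max}:=\max_i\gamma_i\le d^{1/(1+\nu)}$ with probability tending to one, so $\eta\sqrt{\gamma_{\max}}\to0$. Finally, the triangle inequality for the norm defined by $A$ gives
$$
\Big|\sqrt{v_{-i}^\top Av_{-i}}-\sqrt{v^\top Av}\Big|\le\sqrt{D_{ii}}\,|v_i|. \tag{C.2}
$$

### C.1 A uniform constraint on the diffuse part

We use Gordon's inequality [7, 8] in the following form. Let $W\in\mathbb R^{n\times N}$, $g\in\mathbb R^n$, $\xi\in\mathbb R^N$ and $g_0\in\mathbb R$ have independent standard Gaussian entries. For every $T\subset\mathbb S^{N-1}\times\mathbb R^n$,
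$$
\Pr\Big(\inf_{(x,h)\in T}\|Wx-h\|+g_0\ge t\Big)\ge\Pr\Big(\inf_{(x,h)\in T}\{\|g-h\|-\xi^\top x\}\ge t\Big).
$$
The variable on the left is a $\sqrt2$-Lipschitz function of $(W,g_0)$. If the right side is at least $1/2$ for some $t>0$, Gaussian concentration and the symmetry of $g_0$ give
$$
\Pr\big(Wx=h\text{ for some }(x,h)\in T\big)\le2\exp(-t^2/4). \tag{C.3}
$$

For $E\subset[d]$ of size $k$, let $P_E$ project onto $\operatorname{span}(\zeta_j:j\in E)$. For $y\in\mathbb R^d$ vanishing on $E$, define
$$
\begin{gathered}
Q=\|y\|^2,\qquad C=y^\top\Gamma y,\qquad m=(\bar u^\top y)^2,\\
b_\circ=\|P_E^\perp Yy\|-\sqrt{C+\beta m},\qquad r=b_\circ^2+\|P_EYy\|^2.
\end{gathered}\tag{C.4}
$$

**Lemma C.1.** *There is a deterministic $\varepsilon=\varepsilon_d\to0$ such that, with probability tending to one, for all such $E$ and $y$,*
$$
\big((1+\varepsilon)Q,\ C,\ (1+\varepsilon)^{-3}m,\ (1+\varepsilon)^{-3}r\big)\in\mathcal K .
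$$

*Proof.* It suffices to treat fixed $\varepsilon\in(0,1)$. Put $\tau_\varepsilon=-(1-\varepsilon)\delta$.

**The auxiliary bound.** Let $\xi\sim\mathcal N(0,\mathrm{Id}_d)$ be independent of everything else. Consider the vectors
$$
\sqrt{J_0}\,(\mathrm{Id}+\tau\Gamma)^{-1/2}\bar u,\qquad \sqrt{\alpha J_1/n}\,(\mathrm{Id}+\tau\Gamma)^{-1/2}\Gamma^{1/2}\xi .
$$
Up to factors $1+o(1)$, their Gram entries are averages of i.i.d. terms. These terms are continuous in $\tau\in[\tau_\varepsilon,\infty]$ and dominated by a multiple of $(u_i^\star)^2+\gamma_i\xi_i^2$. By the uniform law of large numbers, the Gram matrix converges to the identity uniformly in $\tau$. Hence, with probability tending to one, for all $y\in\mathbb R^d$,
$$
\frac{(\xi^\top\Gamma^{1/2}y)^2}{n}\le\bar r(y):=\inf_{\tau\ge\tau_\varepsilon}\frac{(1+\varepsilon)(Q+\tau C)-mJ_0}{\alpha J_1}. \tag{C.5}
$$
Fix $(u^\star,\Gamma)$ for which (C.5) has conditional probability at least $3/4$. Such pairs have probability tending to one.

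**Comparison.** Fix $E$ and condition on $(\zeta_j)_{j\in E}$. The remaining columns of $\sqrt nG$ form a standard Gaussian matrix $W$. Normalize $\|\iota(y)\|^2=C+\beta m=1$. Then $\sqrt r$ is the distance from $Yy$ to the unit sphere $\mathbb S_E$ of $\ker P_E$.

Let $t=(\log d)^2$, and let $T$ consist of the pairs $(\iota(y),\sqrt n\,h)$ with
$$
\operatorname{dist}(h,\mathbb S_E)\ge\sqrt{\bar r(y)}+2t/\sqrt n .
$$
We have $\operatorname{dist}(g,\sqrt n\,\mathbb S_E)=O_{\mathbb P}(\sqrt k)$, and the zeroth coordinate of $\iota(y)$ contributes $O_{\mathbb P}(1)$ to the auxiliary process. On (C.5), the auxiliary infimum is therefore at least $2t-O_{\mathbb P}(\sqrt k)$. Apply (C.3) and a union bound over at most $d^k$ sets $E$. By homogeneity, for all $E$ and $y$,
$$
\sqrt r\le\sqrt{\bar r(y)}+2t\sqrt{(C+\beta m)/n}.
$$

**Absorbing the error.** Since $m=O(C)$, we obtain $r\le(1+\varepsilon)\bar r+\eta^2C$. We have $J_1\le1/a+\max\{\tau,0\}$, and $Q+\tau C\ge\varepsilon Q$ for $\tau\ge\tau_\varepsilon$. Thus $CJ_1\le\gamma_{\max}(Q+\tau C)/(a\varepsilon)$, and for large $d$,
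$$
mJ_0+\alpha rJ_1\le(1+\varepsilon)^3(Q+\tau C)\qquad(\tau\ge\tau_\varepsilon).
$$
For $-\delta<\tau<\tau_\varepsilon$, use the monotonicity of $J_j$ and $Q+\tau_\varepsilon C\le(1+\varepsilon)Q+\tau C$. ∎

### C.2 Splitting off the large coordinates

**Proposition C.2 (Splitting inequality).** *With probability tending to one, every unit vector $v$ with at least two nonzero entries admits a state $\mathsf x_\circ=(Q_\circ,C_\circ,m,r_\circ)$ such that, uniformly in $v$,*
$$
Q_\circ\le1+o(1),\qquad m=\theta(v)^2+o(1),\qquad \widehat S(v)\le Q_\circ S(\mathsf x_\circ)+(1-Q_\circ)S_0+o(1). \tag{C.6}
$$
*If in addition $Q_\circ\to1$, $C_\circ=O(1)$, and $\widehat S(v)$ and $S(\mathsf x_\circ)$ have the same positive limit, then $\bar\gamma(v)=C_\circ+o(1)$.*

*Proof.* **Reduction to scalars.** Let $E$ index the $k$ largest values of $\gamma_iv_i^2$. Let $y$ be $v$ with these entries set to zero, and put $t_j=\sqrt{\gamma_j}v_j$ for $j\in E$. By (C.1), the range of $P_E$ has an orthonormal basis $(\tilde\zeta_j)_{j\in E}$ with $\|\tilde\zeta_j-\zeta_j\|\le\eta$. Put $b_j=\tilde\zeta_j^\top Yy$. In the notation (C.4),
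$$
r=b_\circ^2+\sum_{j\in E}b_j^2,\qquad \omega:=\beta m+r+2b_\circ\sqrt{C+\beta m}=\|Yy\|^2-C .
$$
Lemma C.1 and (B.3) give $m,r=O(Q)$, and $aQ\le C\le\gamma_{\max}Q$. So $\|Yy\|=O(\sqrt C)$, and (C.1) yields, for $i,j\in E$,
$$
y^\top Oy=\omega+O(\eta C),\quad v_j(Oy)_j=t_jb_j+O(\eta|t_j|\sqrt C),\quad v_iv_jO_{ij}=O(\eta|t_it_j|).
$$

Now rescale $Q$, $m$ and $r$ as in Lemma C.1, multiply every $b$ by $(1+\varepsilon)^{-3/2}$, and recompute $\omega$ from its defining formula. We keep the same names, so that $(Q,C,m,r)\in\mathcal K$ exactly. This changes $\omega$ by $o(\sqrt{QC})$ and the vector $(b_j)$ by $o(\sqrt Q)$.

For $F\subset E$, let $v^F$ be $y$ together with the entries of $v$ in $F$. Since $\eta k\sqrt{\gamma_{\max}}\to0$, the preceding estimates and Cauchy–Schwarz give
$$
(v^F)^\top Ov^F=\omega+2\sum_{F}t_jb_j+o\big(\sqrt{\Delta_F}\big),\qquad \Delta_F=Q\Big(C+\sum_Ft_j^2\Big)+\sum_{i\ne j\in F}v_i^2t_j^2 .
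$$
Here $\sqrt{\Delta_F}=O(C+\sum_Ft_j^2)$. Define
$$
A_F=C+p\omega+\sum_F(t_j^2+2pt_jb_j).
$$
The difference $A_F-\rho(C+\sum_Ft_j^2)$ is $p$ times a sum of squares, so it is nonnegative. Hence $(v^F)^\top Av^F=(1+o(1))A_F$.

For $i\notin E$ we have $\gamma_iv_i^2\le v^\top\Gamma v/k$, so (C.2) gives $v_{-i}^\top Av_{-i}=(1+o(1))A_E$. Therefore $\widehat H(v)=(1+o(1))H$, where
$$
H=QA_E+\sum_{E}v_j^2A_{E\setminus\{j\}}\ge\rho\Delta_E .
$$
With $R=\omega+2\sum_Et_jb_j$, we conclude that
$$
\sqrt{\widehat S(v)}=(1+o(1))R_+/\sqrt H+o(1). \tag{C.7}
$$

**The splitting.** Suppose that some $b_j$ with $j\in E$ is nonzero. Take $\tau$ from Lemma B.1 and set $\sigma=b_\circ/\sqrt{C+\beta m}$. Since $\sigma^2\alpha rc_1\le b_\circ^2<r$, there is $\varphi\in(0,\pi)$ with $\cos\varphi=\sigma\sqrt{\alpha c_1}$, and $r\sin^2\varphi\ge\sum_Eb_j^2$. For $j\in E$, set
$$
r_j=b_j^2/\sin^2\varphi,\qquad Q_j=\alpha r_jq_1,\qquad C_j=\alpha r_jc_1,\qquad \omega_j=r_j+2\sigma C_j .
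$$
If all $b_j$ with $j\in E$ vanish, set these four quantities to zero.

Let $r_\circ,Q_\circ,C_\circ,\omega_\circ$ be what remains of $r,Q,C,\omega$ after subtracting their sums over $E$. Since $\sum_Er_j\le r$, Lemma B.1 shows that $\mathsf x_\circ=(Q_\circ,C_\circ,m,r_\circ)$ is a state. In the nontrivial case,
$$
\sigma^2(C_\circ+\beta m)=b_\circ^2-\cos^2\varphi\sum_Er_j=r_\circ,\qquad \omega_\circ=\beta m+r_\circ+2\sigma(C_\circ+\beta m).
$$
In both cases, therefore, $\omega_\circ=\beta m+r_\circ\pm2\sqrt{r_\circ(C_\circ+\beta m)}$, and $-C_\circ\le\omega_\circ\le\Lambda(\mathsf x_\circ)$. With $A_\circ=C_\circ+p\omega_\circ\ge0$, this gives
$$
(\omega_\circ)_+^2\le S(\mathsf x_\circ)\,Q_\circ A_\circ . \tag{C.8}
$$

**Each localized part.** For $j\in E$, define
$$
\begin{gathered}
R_j=\omega_j+2t_jb_j,\qquad A_j=C_j+t_j^2+pR_j,\qquad A_j'=C_j+p\omega_j,\\
N_j=Q_j+v_j^2,\qquad H_j=Q_jA_j+v_j^2A_j' .
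\end{gathered}
$$
As before, $A_j\ge\rho(C_j+t_j^2)$ and $A_j'\ge0$. We claim that
$$
(R_j)_+^2\le S_0\min\{H_j,\,N_jA_j\}. \tag{C.9}
$$
We may assume $R_j>0$, so that $r_j>0$. Since $v_j^2\ge\delta t_j^2$, we have $R_j^2/H_j\le U(\tau,\varphi,t)\le S_0$ with $t=\operatorname{sign}(b_j)t_j/\sqrt{r_j}$.

If $t_jb_j\ge0$, then $A_j'\le A_j$, so $H_j\le N_jA_j$ and the claim follows. Otherwise $0<R_j<\omega_j$, and
$$
\frac{R_j^2}{N_jA_j}\le\frac{\omega_j^2}{Q_j(C_j+p\omega_j)}=U(\tau,\varphi,0)\le S_0 .
$$

**Recombination.** Let $N=Q_\circ+\sum_EN_j=1+o(1)$. We have $A_E=A_\circ+\sum_EA_j$ and $A_{E\setminus\{j\}}=A_E-A_j+A_j'$. Consequently
$$
R=\omega_\circ+\sum_ER_j,\qquad H=NA_\circ+\sum_E\big[H_j+(N-N_j)A_j\big].
$$
By (C.9), $(R_j)_+^2\le S_0(N_j/N)\,[H_j+(N-N_j)A_j]$. Together with (C.8) and Cauchy–Schwarz, this gives
$$
\frac{R_+^2}{H}\le\frac{Q_\circ}{N}S(\mathsf x_\circ)+\Big(1-\frac{Q_\circ}{N}\Big)S_0 .
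$$
Now (C.7) gives the score bound in (C.6). Also $|\bar u^\top(v-y)|\le\eta\sqrt k$, so $m=\theta(v)^2+o(1)$.

For the last assertion, let $A_*=\sum_EA_j$. From $H\ge Q_\circ(A_\circ+A_*)$, (C.8) and (C.9),
$$
\frac{R_+}{\sqrt H}\le\sqrt{\frac{S(\mathsf x_\circ)A_\circ}{A_\circ+A_*}}+\sqrt{\frac{S_0(N-Q_\circ)}{Q_\circ}} .
$$
Under the stated conditions this forces $A_*=o(A_\circ)=o(1)$. Finally, $0\le\bar\gamma(v)-C_\circ=\sum_E(C_j+t_j^2)\le A_*/\rho$. ∎

### C.3 Vectors that attain the two scores

**Lemma C.3.** *Fix $\tau>-\delta$, $\varphi\in(0,\pi)$, and a unit vector $x_0\in\mathbb R^{d+1}$ depending only on $(u^\star,\Gamma)$. On an enlarged probability space, there is a standard Gaussian vector $\xi$, independent of $(u^\star,\Gamma)$, such that the vector $y$ with entries*
$$
y_i=\sqrt{\frac{\alpha\gamma_i}{d}}\;\frac{\xi_i}{(1+\tau\gamma_i)I_1}
$$
*satisfies $(Yy)^\top Gx_0\to\sin\varphi$ and $\|Yy\|^2\to\alpha c_1+1+2\sqrt{\alpha c_1}\cos\varphi$ in probability.*

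*Proof.* Let $F$ be diagonal, with $F_{00}=0$ and $F_{ii}=\gamma_i/((1+\tau\gamma_i)\sqrt{dI_{22}})$. Then
$$
\|F\|_{\rm op}=O(d^{-1/2}),\qquad \operatorname{tr}F^2\to1,\qquad \operatorname{tr}F/\sqrt n\to\mu:=(\alpha c_1)^{-1/2}.
$$
We build orthonormal sequences $(x_l)$ in $\mathbb R^{d+1}$ and $(h_l)$ in $\mathbb R^n$. For $l=0,1,\dots$:

1. Reveal $Gx_l$. Let $h_l$ be its normalized component orthogonal to $h_0,\dots,h_{l-1}$.
2. Reveal $G^\top h_l$. Obtain $\xi^{(l+1)}$ from $\sqrt n\,G^\top h_l$ by replacing its component in $\operatorname{span}(x_0,\dots,x_l)$ with an independent standard Gaussian vector of that space.
3. Let $x_{l+1}$ be the normalized component of $F\xi^{(l+1)}$ orthogonal to $x_0,\dots,x_l$.

Given what has been revealed, the compression of $G$ to the orthogonal complements of the queried vectors still has independent $\mathcal N(0,1/n)$ entries. So each $\xi^{(l+1)}$ is standard Gaussian and independent of everything revealed before it. For fixed $l\ge1$, it follows that $\|x_l-F\xi^{(l)}\|\to0$, and the new component of $Gx_l$ has norm tending to one. For $i<l$,
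$$
h_i^\top Gx_l=(\xi^{(i+1)})^\top x_l/\sqrt n\to\mu\mathbf 1_{i+1=l}.
$$
Since $\|G\|_{\rm op}=O_{\mathbb P}(1)$, we obtain $Gx_0=h_0+o_{\mathbb P}(1)$ and $GF\xi^{(l)}=h_l+\mu h_{l-1}+o_{\mathbb P}(1)$.

Let $\xi$ be $\sum_{l=1}^{l_d}\cos^{l-1}\!\varphi\;\xi^{(l)}$, normalized to have unit-variance entries, with $l_d\to\infty$ sufficiently slowly. Then
$$
GF\xi=\mu\sin\varphi\;h_0+(1+\mu\cos\varphi)\,h+o_{\mathbb P}(1)
$$
for a unit vector $h\perp h_0$. Finally $\bar u^\top y\to0$, so $\iota(y)=F\xi/\mu+o_{\mathbb P}(1)$. ∎

**Proposition C.4.** *We have $\sup\widehat S\ge\max\{S_0,S_1\}-o_{\mathbb P}(1)$.*

*Proof.* The vector of Lemma C.3 has $\|y\|^2\to\alpha q_1$, $y^\top\Gamma y\to\alpha c_1$ and $\max_i\gamma_iy_i^2\to0$. By (C.1), $v^\top Ov=\|Yv\|^2-(1+o(1))v^\top\Gamma v$ for every $v$.

For $S_0$, let $j$ maximize $\gamma_j$, so that $1/\gamma_j\to\delta$. Take $x_0$ to be the $j$th coordinate vector. Let $v$ be $y$ with entry $j$ replaced by $t/\sqrt{\gamma_j}$. Then $Yv=Yy+tGx_0+o_{\mathbb P}(1)$, so $v^\top Ov\to\omega+2t\sin\varphi$, with $\omega$ as in (4). By (C.2), the terms $i\ne j$ of $\widehat H(v)$ sum in the limit to the first term of the denominator of (4). The term $i=j$ converges to the second. Hence $\widehat S(v)\to U(\tau,\varphi,t)$, and by continuity the angles $\varphi\in(0,\pi)$ suffice.

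For $S_1$, take $\tau\in\mathcal T_\beta$ and write $\mathsf x_\tau=\mathsf f_\tau+r\mathsf g_\tau$. Let $f_i=\bar u_i/((1+\tau\gamma_i)I_0)$, $x_0=\iota(f)/\|\iota(f)\|$ and $v=f+\sqrt r\,y$. Then $\|\iota(f)\|^2\to c_0+\beta$. The quantities $\|v\|^2$ and $v^\top\Gamma v$ converge to the coordinates $Q$ and $C$ of $\mathsf x_\tau$, and
$$
v^\top Ov\to\beta+r+2\sqrt r\,\big(\sqrt{c_0+\beta}\,\sin\varphi+\sqrt{\alpha rc_1}\,\cos\varphi\big).
$$
For the best $\varphi$, this limit is $\Lambda(\mathsf x_\tau)$. Since $\max_i\gamma_iv_i^2\to0$, (C.2) gives $\widehat S(v)\to S(\mathsf x_\tau)\ge\Phi(\tau)$. ∎

### C.4 Conclusion

*Proof of Theorem 3.1.* The statements about $\beta_c$ are in Proposition B.4. Propositions B.4, C.2 and C.4 give $\sup\widehat S\to\max\{S_0,S_1\}$. By (1), this proves part 1, and the score of every near-minimizer has the same limit.

Let $\beta<\beta_c$ and $\varepsilon>0$. If a unit vector has $\theta^2\ge2\varepsilon$, its state satisfies $Q_\circ\ge m\ge\varepsilon$ and $m\ge\varepsilon Q_\circ$ for large $d$. By Proposition B.4(a) and (C.6), its score is below $S_0$ by a fixed amount. This proves part 2.

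Let $\beta>\beta_c$, so that $\bar S=S_1>S_0$. If $\widehat S(v)\to S_1$, then (C.6) forces $Q_\circ\to1$ and $S(\mathsf x_\circ)\to S_1$. Propositions B.4(b) and C.2 give the claimed limits, and compactness gives $\theta_0^2:=\frac12\inf_{\mathcal M}\Theta>0$.

With probability tending to one, the supremum of $\widehat S$ may therefore be restricted to the compact set $\{\|v\|=1,\ \theta(v)\ge\theta_0\}$. By (C.1), this set contains no coordinate vector, so $\widehat H>0$ and $\widehat S$ is continuous on it. A maximizer, rescaled as in (1), is a global minimizer of $L$.

Finally, $s$, $z$ and $\mathcal T_\beta$ do not depend on $\rho$. For $p<p'$, the ratio $(1+ps)/(1+p's)$ is strictly decreasing in $s$. Hence every maximizing value of $s$ at $p'$ is at most every maximizing value at $p$. The intervals spanned by these values have disjoint interiors, so only countably many are nondegenerate. Two maximizers with the same $s$ have the same $z$, and $z$ is strictly decreasing in $\tau$, so they coincide. ∎

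## Appendix D. Proofs of the corollaries

For $g,h\in(0,1)$, let $P_{g,h}$ be the law of $g+(1-g)BV/h$, where $B\sim\mathrm{Bernoulli}(h)$ and $V\sim\mathrm{Exp}(1)$ are independent. It is unbounded, has mean one, and has all moments finite.

*Proof of Corollary 4.2.* (a) If $\alpha\beta^2\le1$, then $\mathcal T_\beta$ is empty. Otherwise every $\mathsf x_\tau$ has $C=Q$ and
$$
\Lambda/Q=z+s=\ell:=\beta+\frac1\alpha+\frac1{\alpha\beta}=\ell_0+\Big(\sqrt\beta-\frac1{\sqrt{\alpha\beta}}\Big)^2,\qquad \ell_0=\frac2{\sqrt\alpha}+\frac1\alpha. \tag{D.1}
$$
Its score $\ell^2/(1+p\ell)$ exceeds $S_0=\ell_0^2/(1+p\ell_0)$. By Proposition B.4, $\beta>\beta_c$ and $S_1=\ell^2/(1+p\ell)$. Formula (3) gives $\Theta$.

(b) The state $(1,1,1,0)$ has score $\beta^2/(1+p\beta)$, which exceeds $S_0$ by Proposition 4.1. At a maximizer with $Q=1$, use $\Lambda\le2\beta m+2r+2\sqrt{rC}$ and (B.3) to obtain
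$$
\frac{\beta}{\sqrt{1+p\beta}}\le\frac{\Lambda}{\sqrt C}\le2\beta\sqrt{\frac ma}+\frac2\alpha+\frac2{\sqrt\alpha}.
$$
The bound on $m=\Theta$ follows once the last two terms sum to at most half of the left side. ∎

*Proof of Corollary 4.3.* Proposition 4.1 and the equality case of (B.4), with $t=0$ and small $\tau>0$, show that $\alpha S_0\to4$. Put $\beta=\sqrt{\kappa/\alpha}$. Then
$$
\alpha sz=(1+e)I_1+(1+e)^2\kappa\tau I_0^2,\qquad \tau I_{21}=1-I_1 .
$$
Chebyshev's association inequality gives $I_1\le I_0$ for $\tau\ge0$, and the reverse for $\tau\le0$. In particular $e\le(\alpha\kappa)^{-1/2}$ for $\tau>0$.

If $\kappa>\kappa_*$, choose $\tau>0$ with $\kappa I_0^2>I_{21}\ge I_{22}$. Then $\tau\in\mathcal T_\beta$, $s\to0$, and $\alpha\Phi(\tau)\to4(I_1+\kappa\tau I_0^2)>4$.

Now let $\kappa<\kappa_*$. Letting $\tau\downarrow0$ shows $\kappa_*\le\kappa_2$. The ratio $I_{22}/I_0^2=c_1I_1^2/I_0^2$ is at least $\kappa_2$ for $\tau\le0$ and tends to $\kappa_2$ as $\tau\downarrow0$. So $\mathcal T_\beta\subset[\tau_1,\infty)$ for some $\tau_1>0$ independent of $\alpha$. On this set,
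$$
I_1+\kappa\tau I_0^2\le1-(1-\kappa/\kappa_*)(1-I_1(\tau_1))<1 .
$$
Hence $\limsup\alpha S_1<4$. This proves the limit.

At $\tau=2/3$, the identity $I_0+\tau I_1=1$ gives
$$
\frac{I_{21}}{I_0^2}=\frac94\cdot\frac{I_0-1/3}{I_0^2}\le\frac{27}{16}.
$$
Since $I_0^2\ge1-2\tau$, we also have $I_{21}-\kappa_2I_0^2\le\tau(2\kappa_2-I_{31})$. This is negative for small $\tau$ if $\kappa_3>2\kappa_2$.

For sharpness, take $P_{3/4,h}$ with small $h$. If $\tau\ge1/8$, then $I_0\le4/(4+3\tau)$ and $I_1\le3/(4+3\tau)+8h$. Thus
$$
\frac{I_{21}}{I_0^2}\ge(1-32h)\frac{(1+3\tau)(4+3\tau)}{16\tau}\ge(1-32h)\frac{27}{16}.
$$
If $\tau<1/8$, the ratio is at least $I_{21}(1/8)\ge2-64h$. Let $h\downarrow0$. ∎

*Proof of Corollary 4.4.* Let $\beta\downarrow\beta_c$ and choose maximizing states with $Q=1$. Their parameters $\tau$ are positive, so (B.6) gives $C\le\min\{\kappa_2,\alpha\beta^2/a\}$. Every subsequence therefore has a limit point $\mathsf x=(1,C,m,r)$, with $C\le\kappa_2$ and $S(\mathsf x)\ge S_0$ at $\beta_c$.

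(a) Suppose $m=0$. Since $aq_0\le c_0\le1$ for $\tau>0$, formula (3) shows that $\Theta\to0$ forces $I_{22}/I_0^2\to\alpha\beta_c^2$. This ratio is at most $\kappa_2$ for $\tau>0$, so $\sqrt{\alpha\kappa_2}\le\kappa_2/\beta_c$. Each hypothesis now gives $\alpha\kappa_2\le x_*^2$ and $\sqrt{\alpha C}<x_*$.

By Proposition 4.1(b), $S_0=\psi(x_*)/\alpha$. But $S(\mathsf x)=r\psi(\sqrt{C/r})$ with $r\le1/\alpha$. So $S(\mathsf x)\ge S_0$ requires $r=1/\alpha$ and $\sqrt{\alpha C}=x_*$, a contradiction.

(b) Here $p\ge1/2$, and $S_0=4/\alpha$ for every $\alpha$. For $r>0$, we have $r\,\partial_r\Lambda\le(\Lambda+r)/2$ and $p\Lambda(\Lambda-r)>2Cr$. Therefore
$$
r\,\partial_r\log S\le\frac{(2C+p\Lambda)(\Lambda+r)}{2\Lambda(C+p\Lambda)}<1 .
$$
Let $\alpha'>\alpha$. The point $(1,C,m,r\alpha/\alpha')$ is a state at sample ratio $\alpha'$. By the last display, or trivially if $r=0$, its score exceeds $(\alpha/\alpha')S(\mathsf x)\ge4/\alpha'$. Proposition B.4 gives $\beta_c(\alpha')<\beta_c(\alpha)$. ∎

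*Proof of Corollary 4.5.* Choose $b>0$ with $1/b>x_*$. For $\alpha>b^{-2}$, let $F(\alpha)$ be the value of $\alpha S_1$ for homogeneous noise and signal strength $b$. By (D.1), $F(\alpha)>\psi(\sqrt\alpha)$, and the difference vanishes to second order at $\alpha=b^{-2}$. At that point $\psi(\sqrt\alpha)$ exceeds $4$ and has negative derivative. So there are $b^{-2}<\alpha_1<\alpha_2$ and $g\in(0,1)$ with
$$
gF(\alpha_1)>4>gF(\alpha_2).
$$
Take $P_\gamma=P_{g,h}$ and $\beta=gb$, and let $h\downarrow0$. For $\tau>0$, separating the rare component and using Cauchy–Schwarz gives
$$
1-h\le(1+\tau g)I_0\le1,\qquad 0\le I_1-\frac{(1-h)g}{1+\tau g}\le\sqrt{hI_{22}}. \tag{D.2}
$$

**Recovery at $\alpha_1$.** We have $\mathsf f_1\to(1,g,1,0)$ and $\mathsf g_1\to(\alpha_1/g,\alpha_1,0,1)$. The score of $\mathsf f_1+gr\,\mathsf g_1$ therefore tends to $g$ times the score of $\mathsf f_1+r\mathsf g_1$ in the homogeneous model. Hence $\liminf\alpha_1\bar S\ge gF(\alpha_1)$.

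Proposition 4.1(a) applies to $S_0$. If $c_1\le h^{-1/2}$, then (D.2) gives $(1-h^{1/4})I_1\le\sqrt{gI_{12}}$, so $1/q_1\le g+o(1)$. If $c_1>h^{-1/2}$, then $\psi(\sqrt{\alpha_1c_1})=4+o(1)$. Thus
$$
\limsup\alpha_1S_0\le\max\{4,\ g\psi(\sqrt{\alpha_1})\}<gF(\alpha_1),
$$
and $\beta>\beta_c(\alpha_1)$ for small $h$.

**The bound at $\alpha_2$.** On $\mathcal T_\beta$ we have $I_{22}<\alpha_2\beta^2I_0^2$. By (D.2), uniformly on this set, $I_0$ and $I_1$ equal $1/(1+\tau g)$ and $g/(1+\tau g)$ up to factors $1+O(\sqrt h)$. Up to such a factor, $\Phi(\tau)$ is therefore $g$ times the homogeneous function $\Phi$ evaluated at $g\tau$. For small $h$,
$$
\alpha_2S_1\le(1+O(\sqrt h))\,gF(\alpha_2)<4\le\alpha_2S_0 .
$$
Hence $\beta_c(\alpha_1)<\beta\le\beta_c(\alpha_2)$. ∎
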